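# A one-cut proof of the motif Cheeger inequality

Claude

*Autonomous unpublished manuscript*

**Clusters in a network can be defined through small subgraphs, called motifs, as well as through edges. The motif Cheeger inequality of Benson, Gleich, and Leskovec guarantees that a sweep over one eigenvector finds a nearly optimal cluster for any three-node motif. However, its proof leaves the hard step to Cheeger's inequality for graphs, which is usually proved by averaging over all thresholds of the eigenvector. Here we give a self-contained proof that examines a single cut: the set whose scaled indicator is the best least-squares fit to the eigenvector. Comparing this set with one intersection and one union gives the inequality. The argument also shows that the guarantee holds, with its original constant, for motifs of every size.**

Many networks are built from recurring patterns such as triangles and feedforward loops [1], and a good cluster should break few of them. Benson, Gleich, and Leskovec [2] measure the quality of a node set $S$ for a motif $M$ by its motif conductance,

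$$
\phi_M(S)=\mathrm{cut}_M(S,\bar S)\,/\,\min\big(\mathrm{vol}_M(S),\mathrm{vol}_M(\bar S)\big). \tag{1}
$$

Here $\mathrm{cut}_M$ counts the instances of $M$ that are split between $S$ and its complement $\bar S$, and $\mathrm{vol}_M(S)$ counts the appearances of nodes of $S$ in instances of $M$.

Their algorithm sorts the nodes using an eigenvector for the second smallest eigenvalue $\lambda_2$ of a motif Laplacian, and keeps the best prefix $S$. Their main theorem states that, for three-node motifs,

$$
\phi_M(S)\le 4\sqrt{\phi^*}\qquad\text{and}\qquad \phi^*\ge\lambda_2/2, \tag{2}
$$

where $\phi^*$ is the minimum motif conductance. Tsourakakis, Pachocki, and Mitzenmacher [3] independently obtained a result of this kind for triangles. Both papers reduce the problem to a weighted graph and then invoke Cheeger's inequality [4, 5, 6].

Here we prove (2) without that inequality. The proof of the hard direction has three steps.

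- **Step 1:** Fit the eigenvector by a multiple of an indicator. The best fit is a threshold set $T$, and it is automatically the smaller side of its cut.
- **Step 2:** Draw two nodes from a random motif instance. The events "both lie in $T$" and "at least one lies in $T$" cannot fit better than $T$ does.
- **Step 3:** Add these two comparisons. The eigenvalue equation turns the sum into $2-\lambda_2\le\sqrt{1-\phi_M(T)}+\sqrt{1+\phi_M(T)}$, so $\phi_M(T)\le2\sqrt{\lambda_2}$.

Together with the usual test vector, this gives (2) with $2\sqrt2$ in place of $4$. For motifs on four or more nodes, the guarantee in [2] concerns a penalized conductance. We show that the best prefix satisfies $\phi_M(S)\le4\sqrt{\phi^*}$ for motif conductance itself.

Earlier proofs of Cheeger's inequality combine a median shift, an average over thresholds, and the Cauchy–Schwarz inequality [7, 8], follow a random walk for many steps [9, 10], or use induction along the sorted nodes [11]. The present proof needs none of these. Its intersection and union come from the method of Lovász and Simonovits [9, 12]. The new ingredient, to our knowledge, is the extremal choice in Step 1, which makes one application of their comparison sufficient.

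## S1 Derivation of the motif Cheeger inequality from a single cut

We first fix definitions and restate them in terms of a random pair of nodes. The main theorem is proved in Section S1.3. We then treat larger and weighted motifs, and end by relating the argument to earlier proofs.

### S1.1 Review of motif conductance and the sweep algorithm

We use the definitions of [2]. A motif has $N\ge1$ instances in a network with node set $V$. Each instance has a set of $k$ *anchor* nodes, which for a simple motif are all of its nodes. Different instances may have the same anchors. Until Section S1.4, we take $k=3$.

For $T\subseteq V$, let $\mathrm{cut}_M(T,\bar T)$ be the number of instances with anchors in both $T$ and $\bar T$. Let $\mathrm{vol}_M(T)$ be the number of anchors in $T$, summed over instances. Equation (1) defines $\phi_M(T)$ for nonempty proper subsets $T$, and $\phi^*$ is its minimum.

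For $i\ne j$, let $W_{ij}$ be the number of instances having both $i$ and $j$ as anchors, and set $W_{ii}=0$. Let $D$ be the diagonal matrix of row sums of $W$. Nodes that anchor no instance are discarded, so $D$ is invertible. The normalized motif Laplacian

$$
\mathcal L_M=I-D^{-1/2}WD^{-1/2}
$$

is positive semidefinite and has $D^{1/2}\mathbf 1$ in its kernel. The only outside fact that we use is the Rayleigh principle for its second smallest eigenvalue:

$$
\lambda_2\le\frac{\frac12\sum_{i,j}W_{ij}(g_i-g_j)^2}{\sum_iD_{ii}g_i^2}
\qquad\text{whenever } g\ne0 \text{ and } \sum_iD_{ii}g_i=0. \tag{S1}
$$

The *sweep algorithm* takes an eigenvector $z\perp D^{1/2}\mathbf 1$ for $\lambda_2$ and sorts the nodes by $f=D^{-1/2}z$, breaking ties arbitrarily. It finds a nonempty proper prefix of smallest motif conductance, and returns the prefix or its complement, whichever has fewer nodes. These two sets have the same motif conductance. We do not assume that the network is connected.

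### S1.2 Definition of the random anchor pair

Choose an instance uniformly at random, and then a uniformly random ordered pair $(X,Y)$ of distinct anchors of that instance. This is one stationary step of the motif walk of [3]. An *event* is any set of outcomes of this finite experiment.

We have $\Pr(X=i,Y=j)=W_{ij}/(6N)$, so $(X,Y)$ and $(Y,X)$ have the same distribution. In an instance cut by $T$, exactly two of the six ordered pairs lead from $T$ to $\bar T$. Hence

$$
\Pr(X\in T)=\frac{\mathrm{vol}_M(T)}{3N},\qquad
\Pr(X\in T,\,Y\notin T)=\frac{\mathrm{cut}_M(T,\bar T)}{3N}. \tag{S2}
$$

In particular, $\phi_M$ equals ordinary conductance in the graph with weights $W$, as observed in [2, 3]. The sweep can therefore be scored by either quantity.

For an event $A$, define

$$
m(A)=\mathbb E[f_X\mathbf 1_A].
$$

The condition $z\perp D^{1/2}\mathbf 1$ says that $\mathbb E f_X=0$. Summing the coordinates of the eigenvalue equation $Wf=(1-\lambda_2)Df$ over $T$ gives

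$$
m(Y\in T)=(1-\lambda_2)\,m(X\in T). \tag{S3}
$$

### S1.3 The inequality for motifs with three anchors

The following lemma selects the cut. The ratio that it maximizes is the squared length of the projection of $f_X$ onto $\mathbf 1_A$, so it describes the best least-squares fit.

**Lemma 1.** *There is a set $T$, which is a prefix of the sweep or the complement of one, such that the event $\{X\in T\}$ maximizes $m(A)^2/\Pr(A)$ over all nonempty events $A$. Moreover, $m(X\in T)\neq0$ and $0<\Pr(X\in T)\le\frac12$.*

*Proof.* The maximum is positive because $f\ne0$. Let $B$ attain it, and put $a=m(B)/\Pr(B)\ne0$. Expanding $(m(A)-a\Pr(A))^2\ge0$ gives

$$
\frac{m(A)^2}{\Pr(A)}\ \ge\ \mathbb E\big[(2af_X-a^2)\mathbf 1_A\big],
$$

with equality for $A=B$. The right side is largest for $A=\{X\in T\}$, where $T$ is the threshold set $\{i:2af_i>a^2\}$. So this event is nonempty and is also a maximizer. Since $\mathbb Ef_X=0$, its complement has the same nonzero value of $m^2$, and therefore cannot have smaller probability. ∎

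We can now prove the main theorem of [2].

**Theorem 2 (Motif Cheeger inequality).** *For a motif with three anchors, the set $S$ returned by the sweep algorithm satisfies*

1. $\phi_M(S)\le2\sqrt{\lambda_2}$, *and*
2. $\phi^*\ge\lambda_2/2$.

*In particular, $\phi_M(S)\le\sqrt{8\phi^*}\le4\sqrt{\phi^*}$.*

*Proof.* Take $T$ from Lemma 1, and write $p=\Pr(X\in T)$ and $h=\phi_M(T)$. Since $p\le\frac12$, (S2) and symmetry show that the events

$$
A_\cap=\{X\in T\text{ and }Y\in T\},\qquad A_\cup=\{X\in T\text{ or }Y\in T\}
$$

have probabilities $p(1-h)$ and $p(1+h)$. Then

$$
2-\lambda_2
=\frac{m(X\in T)+m(Y\in T)}{m(X\in T)}
=\frac{m(A_\cap)+m(A_\cup)}{m(X\in T)}
\le\sqrt{1-h}+\sqrt{1+h}
\le2-\frac{h^2}{4}. \tag{S4}
$$

The first step is (S3), and the second is inclusion–exclusion. The third is Lemma 1, which gives $|m(A)/m(X\in T)|\le\sqrt{\Pr(A)/p}$ for every event $A$. The fourth is checked by squaring: $2+2\sqrt{1-h^2}\le4-h^2\le(2-h^2/4)^2$. Thus $\phi_M(S)\le h\le2\sqrt{\lambda_2}$.

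For the second part, let $U$ attain $\phi^*$, and choose its side so that $q=\Pr(X\in U)\le\frac12$. With the usual test vector $g=\mathbf 1_U-q\mathbf 1$, (S1) and (S2) give

$$
\lambda_2\le\frac{\Pr(X\in U,\,Y\notin U)}{q(1-q)}=\frac{\phi^*}{1-q}\le2\phi^*. \tag{S5}
$$

∎

This completes the proof of (2). The remaining subsections are not needed for it.

### S1.4 The inequality for motifs with four or more anchors

With more anchors, motif conductance can differ from conductance in the graph $W$, so it matters that the sweep is scored by $\phi_M$. The first bound in (2) then continues to hold. We replace "both" and "at least one" by the events "at least $j$ anchors lie in $T$."

**Theorem 3.** *For a motif with any number $k\ge2$ of anchors, the set $S$ returned by the sweep algorithm satisfies*

1. $\phi_M(S)\le4\sqrt{\phi^*}$, *and*
2. $\phi^*\ge2(k-1)\lambda_2/k^2$.

*Proof.* Draw an instance and $(X,Y)$ as before, so that $\Pr(X=i,Y=j)=W_{ij}/(k(k-1)N)$. Equation (S3), Lemma 1, and the first inequality of (S5) hold with the same proofs. Let $K_T$ be the number of anchors of the random instance that lie in $T$. Since $\Pr(X\in T)=\mathrm{vol}_M(T)/(kN)$,

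$$
k\,\phi_M(T)=\frac{\Pr(0<K_T<k)}{\min\big(\Pr(X\in T),\Pr(X\notin T)\big)}. \tag{S6}
$$

We begin with the second part. For $U$ and $q$ as in (S5),

$$
\lambda_2\le\frac{\mathbb E[K_U(k-K_U)]}{k(k-1)\,q(1-q)}
\le\frac{(k^2/4)\,kq\phi^*}{k(k-1)\,q(1-q)}
\le\frac{k^2\phi^*}{2(k-1)}.
$$

The middle step uses $K_U(k-K_U)\le k^2/4$ on cut instances, together with (S6).

For the first part, put $\varepsilon=k\sqrt{\phi^*}$, so that $2(k-1)\lambda_2\le\varepsilon^2$. We need a prefix, or the complement of one, with $k\phi_M\le4\varepsilon$.

Suppose that $\varepsilon\ge1$. Every node has $\Pr(X=i)\le1/k\le\frac12$, so the first prefix of probability at least $\frac14$ has probability at most $\frac34$. By (S6), it has $k\phi_M\le4\le4\varepsilon$.

Suppose now that $\varepsilon<1$. Take $T$ from Lemma 1, and put

$$
p=\Pr(X\in T),\qquad r_j=\sqrt{\Pr(K_T\ge j)/p}\quad(1\le j\le k).
$$

Given the instance and $X$, the node $Y$ is uniform among the other $k-1$ anchors. Therefore

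$$
\sum_{j=1}^km(K_T\ge j)=\mathbb E[f_XK_T]=m(X\in T)+(k-1)\,m(Y\in T).
$$

Dividing by $m(X\in T)$ and applying Lemma 1 and (S3) gives $\sum_jr_j\ge k-(k-1)\lambda_2$. We also have $\sum_jr_j^2=\mathbb E[K_T]/p=k$. Hence

$$
\sum_{j=1}^k(r_j-1)^2\le2(k-1)\lambda_2\le\varepsilon^2.
$$

In particular, $(r_1-r_k)^2\le2(r_1-1)^2+2(r_k-1)^2\le2\varepsilon^2$. By (S6),

$$
k\,\phi_M(T)=r_1^2-r_k^2
=2(r_1-r_k)+(r_1-1)^2-(r_k-1)^2
\le2\sqrt2\,\varepsilon+\varepsilon^2\le4\varepsilon.
$$

∎

For comparison, Kamal and Bagchi [13] prove $\lambda_2/k\le\phi^*\le\sqrt{2\lambda_2}$, in a setting that also covers non-uniform hypergraphs. Chaining these bounds gives the guarantee $\sqrt{2k\phi^*}$, whereas the constant in the first part of Theorem 3 does not depend on $k$.

### S1.5 Extensions to weighted, signed, and multiple motifs

The proofs use only the list of anchor sets, so they apply unchanged to directed, signed, and colored motifs. If instances have nonnegative weights, discard those of weight zero, sample the rest in proportion to weight, and let $N$ be the total weight. Every step remains valid. This also covers weighted combinations of motifs with the same number of anchors.

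### S1.6 Connections to other proofs of Cheeger's inequality

The shortest earlier route to (2) that we know combines the count in (S2) with the random-threshold proof of Cheeger's inequality, as presented in [7, 8]. That proof proceeds as follows:

1. Shift the eigenvector by a median, and check that its Rayleigh quotient does not increase.
2. Draw a threshold whose distribution is adapted to the squared entries.
3. Compute the expected volume of the smaller side.
4. Bound the probability that each edge is cut.
5. Apply Cauchy–Schwarz over the edges, and estimate the extra factor that results.
6. Pass from a ratio of expectations to a single threshold.

Lemma 1 and the line (S4) replace all six steps. They also identify a good cut without evaluating any conductance, namely a set maximizing $\big(\sum_{i\in T}D_{ii}f_i\big)^2/\mathrm{vol}_M(T)$. The random-threshold proof keeps two advantages. It gives $\sqrt{2\lambda_2}$ where we obtain $2\sqrt{\lambda_2}$, and it applies to approximate eigenvectors. Neither is required for (2).

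The closest ideas come from the analysis of random walks. Lovász and Simonovits [9] bound a concave curve by a square root, and show by induction on time that the bound contracts. The expression $\sqrt{1-h}+\sqrt{1+h}$ comes from their method, and the intersection and union of the edges entering and leaving a set appear explicitly in the PageRank analysis of Andersen, Chung, and Lang [12]. Montenegro [10, inequality (4.5)] derives an eigenvalue bound of the same form as (S4) from the evolving sets of Morris and Peres [14] and a limit of long walks. That argument does not place the cut in the sweep of the eigenvector. Maximizing over all events removes the curve, the iteration, and the limit, and it produces a sweep cut.

Two other steps have precedents. Kwok, Lau, and Lee [11] also sum the eigenvalue equation over a prefix and avoid Cauchy–Schwarz, and they conclude by induction along a sequence of prefixes. The thresholding in Lemma 1 is the assignment step of Lloyd's least-squares quantization [15], with one of two centers fixed at zero.
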